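# A Stochastic Peaceman–Rachford Splitting Method with an O(1/t) KKT Residual and Optimal Gradient Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex problems with two blocks, a linear constraint, and a first block that averages $n$ smooth losses. Ma, Ma, Na and Peng gave a stochastic strictly contractive Peaceman–Rachford method whose averaged iterates have expected error $O(1/t)$ in objective and feasibility. It uses more than $nt$ component gradients. We strengthen the guarantee and lower the cost. After $O(t)$ splitting iterations, our method returns a point whose entire Karush–Kuhn–Tucker (KKT) residual is at most $8R/t$ on every run, where $R$ is the initial distance to a solution. Its expected number of component gradients is $O(n\log\log n+\sqrt{nt})$. The best earlier bounds we know for this residual are of order $\sqrt n\,t$. We also bound the tail of the gradient count, and prove that it is optimal at every confidence level up to a constant factor and the additive term $n\log\log n$.

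## 1 Introduction

The subject of this paper is the convex program

$$\min_{x\in\mathcal X,\,y\in\mathcal Y}\ \theta_1(x)+\theta_2(y)\quad\text{s.t.}\quad Ax+By=b,\qquad \theta_1=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

A splitting method for (1) has two main costs. One is the number of *splitting iterations*, each of which solves a $y$-subproblem and updates the multiplier. The other is the number of *oracle calls*, each of which returns $f_i(x)$ and $\nabla f_i(x)$ for one $i$.

He et al. [11] introduced the strictly contractive Peaceman–Rachford splitting method (PRSM), a relative of the alternating direction method of multipliers (ADMM). Gu et al. [10] added proximal terms to it. Ma et al. [17] then solved the $x$-subproblem by the stochastic variance reduced gradient method (SVRG). Their main theorem gives an expected $O(1/t)$ bound on objective error and infeasibility over a bounded domain. Each iteration needs a full gradient and a polynomially long inner loop.

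Other stochastic splitting methods reach this rate in the same measure [3, 7, 9, 26]. For conic constraints with a Slater point, Lu and Xiao [16] obtain feasibility on every run and optimality in expectation. They use $O(n\log n+\sqrt{nt})$ gradients and a number of constraint evaluations that grows like $t^{5/4}$.

The KKT residual is a more demanding measure. It also controls dual feasibility, and it can be checked without knowing the optimal value. Averaging does not give it the rate $O(1/t)$, even for batch ADMM [5]. Halpern acceleration does [24, 25], but visits all the data in every iteration. Variance reduction for general monotone inclusions needs on the order of $\sqrt n\,t$ calls [4, 28]. Even without constraints, the near-optimal bounds of Zhou et al. [27] for the gradient norm have a logarithmic factor in the leading term.

We propose a Recursively Regularized Stochastic PRSM (RRS-PRSM) with three properties.

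1. It uses $O(t)$ splitting iterations and has KKT residual $O(1/t)$ on every run. The objective and feasibility bounds of [17] follow, with no expectation and no bounded domain.
2. It makes $O(n\log\log n+\sqrt{nt})$ oracle calls on average. Neither leading term, $t$ or $\sqrt{nt}$, has a logarithmic factor.
3. Its oracle cost is optimal among randomized algorithms, up to a constant factor, once $t\ge n(\log\log n)^2$. This holds at all confidence levels simultaneously.

| Method | Quantity that is $O(1/t)$ | Oracle calls |
|---|---|---|
| Stochastic PRSM [17] | expected objective error and infeasibility | more than $nt$ |
| Halpern ADMM [25] | KKT residual | $O(nt)$ |
| Variance-reduced Halpern [4] | expected KKT residual | $\tilde O(n+\sqrt n\,t)$ |
| RRS-PRSM | KKT residual on every run | $O(n\log\log n+\sqrt{nt})$ expected |

## 2 Background

### 2.1 Related Algorithms

Fix a penalty $\beta>0$, relaxation factors $\alpha,\gamma$, and proximal matrices $S,T$. From $w=(x,y,\lambda)$, the batch method of [10] chooses $x'\in\mathcal X$ to minimize $\theta_1+Q_w$, where

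$$Q_w(x')=-\langle\lambda,Ax'\rangle+\tfrac\beta2\|Ax'+By-b\|^2+\tfrac12\|x'-x\|_S^2 .$$

It then computes

$$\begin{aligned}
\lambda^{1/2}&=\lambda-\alpha\beta(Ax'+By-b),\\
y^+&=\arg\min_{y'\in\mathcal Y}\ \theta_2(y')-\langle\lambda^{1/2},By'\rangle+\tfrac\beta2\|Ax'+By'-b\|^2+\tfrac12\|y'-y\|_T^2,\\
\lambda^+&=\lambda^{1/2}-\gamma\beta(Ax'+By^+-b).
\end{aligned}$$

These three updates make sense for any $x'$. We write

$$P(w,x')=(x',y^+,\lambda^+),\qquad \hat P(w,x')=\big(x',\,y^+,\,\lambda-\beta(Ax'+By-b)\big).$$

One evaluation of $P$ is one splitting iteration.

Our method draws on several earlier ideas.

- The gradient estimator is SVRG [13], accelerated as in Katyusha [1] and VRADA [22]. The idea of a start-up lasting $\log\log n$ passes comes from [22].
- Using one gradient for many cheap steps is Lan's gradient sliding [14].
- Adding regularizers centered at successive approximate solutions is due to Allen-Zhu [2]. Chen and Luo [6] applied it to minimax problems, and Lan et al. [15] used it to remove logarithms in deterministic minimization.
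- Our acceptance test is in the spirit of Monteiro and Svaiter [19]. Its lower model linearizes each component at its own point, as in [18].
- Doubling a step after success and halving it after failure is standard in stochastic step search [12].

### 2.2 Notations

Write $f=\theta_1$, $u=(x,y)$, $\theta(u)=\theta_1(x)+\theta_2(y)$ and $r(u)=Ax+By-b$. We set $\theta_2=+\infty$ outside $\mathcal Y$, and denote the normal cone of $\mathcal X$ by $N_{\mathcal X}$. The KKT points of (1) are the zeros of

$$\mathcal M(w)=F(w)+\big(\nabla f(x)+N_{\mathcal X}(x),\ \partial\theta_2(y),\ 0\big),\qquad F(w)=(-A^T\lambda,\,-B^T\lambda,\,r(u)).$$

Define symmetric matrices $H$ and $G$ by

$$\|w\|_H^2=\|x\|_S^2+\|y\|_T^2+(1-\alpha)\beta\|By\|^2+\frac{\|\lambda-\alpha\beta By\|^2}{(\alpha+\gamma)\beta},\qquad \|w\|_G^2=L\|x\|^2+\|w\|_H^2,$$

where $L$ is the smoothness constant of the $f_i$.

The algorithm works with pairs $v=(z,w)$, where $z$ is a second copy of $x$. Pairs carry the inner product with norm $\|v\|^2=\|z\|^2+\|w\|_H^2$. For $\sigma\ge0$ and a center $o=(o_z,o_w)$, put

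$$Q^\sigma_w(x)=Q_w(x)+\tfrac\sigma2\|x-o_z\|^2,\qquad P^\sigma(w,x)=\frac{P(w,x)+\sigma o_w}{1+\sigma},$$

$$\mathcal R^\sigma(v)=\big(\nabla Q_w(z)+N_{\mathcal X}(z),\ w-P(w,z)\big)+\sigma(v-o),\qquad \mathcal T^\sigma(v)=(\nabla f(z),0)+\mathcal R^\sigma(v).$$

The center belonging to each $\sigma$ is left implicit. The letter $C$ denotes absolute constants, and $\operatorname{avg}$ denotes an arithmetic mean.

## 3 Recursively Regularized Stochastic PRSM

We describe the method for $L=1$. In general, first divide $\theta_1,\theta_2,\beta,S,T$ and $\lambda$ by $L$.

### 3.1 One Round

The state consists of a regularizer $(\sigma,o)$, a weight $W\ge0$, an average $\tilde v=(\tilde z,\tilde w)$, and a starting pair $c$. A round of size $a$, which is a power of two, interleaves $a$ splitting iterations with $m$ gradient estimates. Either number may be the larger. The round then tests its own progress against an exact lower bound on $f$.

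**Algorithm 1: Round$(a)$**

1. Let $m=1$ if $a=1$. Otherwise let $m$ be the power of two in $[n,2n)$. Set
$$\eta=\frac am,\quad M=\max\{m,a\},\quad \sigma'=\sigma+\frac1a,\quad \sigma'o'=\sigma o+\frac ca,\quad (z_0,w_0)=c,$$
$$W^+=W+a,\qquad p(z)=\frac{W\tilde z+az}{W^+},\qquad p_k=p(z_{k-1}).$$
Put $\chi_i=\|\nabla f_i(p_1)-\nabla f_i(\tilde z)\|$ and $\pi_i=\frac1{2n}+\frac{\chi_i}{2\sum_j\chi_j}$. If all $\chi_i$ vanish, put $\pi_i=1/n$.

2. For $h=1,\dots,M$, let $k=\lceil hm/M\rceil$ and $j=\lceil ha/M\rceil$, and do the following.
   - If $h$ is the first index with this $k$, draw $i\sim\pi$ and set
   $$g_k=\nabla f(\tilde z)+\frac{\nabla f_i(p_k)-\nabla f_i(\tilde z)}{n\pi_i}.$$
   When $a=1$, use $g_1=\nabla f(p_1)$ instead.
   - Compute $\xi_h=\arg\min_{x\in\mathcal X}\ \langle g_k,x\rangle+Q^{\sigma'}_{w_{j-1}}(x)+\frac1{2\eta}\|x-z_{k-1}\|^2$.
   - If $h$ is the last index with this $k$, let $z_k$ be the mean of the points $\xi$ with this $k$.
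   - If $h$ is the last index with this $j$, let $x_j$ be the mean of the points $\xi$ with this $j$. Set $w_j=P^{\sigma'}(w_{j-1},x_j)$ and $v_j=(x_j,w_j)$.

3. Draw $k(1),\dots,k(n)$ independently and uniformly from $\{1,\dots,m\}$. Form the affine function
$$\ell(x)=\operatorname{avg}_i\big[f_i(p_{k(i)})+\langle\nabla f_i(p_{k(i)}),x-p_{k(i)}\rangle\big].$$

4. Set $\bar v=\operatorname{avg}_jv_j$, $v_e=(z_m,w_a)$, $\tilde v^+=(W\tilde v+a\bar v)/W^+$ and $\Delta_k=z_k-z_{k-1}$. Compute
$$U=\operatorname{avg}_j\|v_j-c\|^2+\tfrac12\|v_e-c\|^2,\qquad d=\bar v+v_e-2c+\Big(\eta\sum_kg_k-a\nabla\ell,\ 0\Big),$$
$$E=W^+f(\tilde z^+)-Wf(\tilde z)-a\ell(z_0)-\eta\sum_k\langle g_k,z_k-z_0\rangle-\tfrac12\sum_k\|\Delta_k\|^2-U.$$

5. If $E+\|d\|^2/8\le0$, *accept*: replace $(W,\tilde v,c)$ by $(W^+,\tilde v^+,c+d/4)$. Otherwise *reject* and keep the old state.

A round makes at most $8n$ oracle calls. If the $k(i)$ are drawn in advance, it stores $O(1)$ vectors and $O(n)$ scalars. If $S+\beta A^TA$ is a multiple of the identity, each $\xi_h$ is a projection onto $\mathcal X$, and the round needs only $O(a)$ products with $A$ and $A^T$.

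### 3.2 The Full Method (RRS-PRSM)

Let $t\ge2$ be a power of two and put $n'=\min\{n,t\}$. Define levels $t=t_1>\dots>t_J=1$ as follows. Let $\mu_s$ be the largest power of two not exceeding $2\max\{1,(n'/t_s)^{1/8}\}$, and set

$$t_{s+1}=\max\{1,t_s/\mu_s\},\qquad \bar a_s=128\mu_s^2t_s .$$

**Phase$(s)$** starts with $a=\bar a_s$ and calls Round$(a)$ repeatedly. It halves $a$ after a rejection and doubles $a$ after an acceptance. It stops as soon as its accepted sizes sum to at least $\bar a_s$.

**Algorithm 2: RRS-PRSM**

1. Given $w^0=(x^0,y^0,\lambda^0)$, set $v^0=(x^0,w^0)$, $\sigma_0=0$ and $o_0=v^0$.
2. For each stage $s=1,\dots,J$:
   - Set $\sigma_s=1/t_s$ and $\sigma_so_s=\sigma_{s-1}o_{s-1}+(\sigma_s-\sigma_{s-1})v^{s-1}$.
   - Set $(\sigma,o)=(\sigma_s,o_s)$ and $\tilde v=c=v^{s-1}$.
   - If $s=1$, set $W=0$ and run Round$(1)$, Phase$(J)$, Phase$(J-1)$, …, Phase$(1)$.
   - If $s>1$, set $W=t_s$ and run Phase$(s)$.
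   - Set $v^s=\tilde v$.
3. With $(\tilde z,\tilde w)=v^J$, compute
$$\hat x=\arg\min_{x\in\mathcal X}\ \langle\nabla f(\tilde z),x\rangle+Q_{\tilde w}(x)+\tfrac12\|x-\tilde z\|^2,$$
and return $\hat w=(\hat u,\hat\lambda)=\hat P(\tilde w,\hat x)$.

## 4 Convergence Analysis

We state the lemmas in the order they are used, and then the main theorem. Complete proofs follow the references. The lemmas take $L=1$.

**Assumptions.**

1. Each $f_i$ is convex with an $L$-Lipschitz gradient on the whole space. The set $\mathcal X$ is closed and convex, and $\theta_2$ is proper, closed and convex.
2. A KKT point $w^*=(u^*,\lambda^*)$ exists. We put $R=\|w^0-w^*\|_G$.
3. $\alpha\in[0,1)$, $\gamma\in(0,1]$, $S\succ0$, $T\succeq0$ and $T+B^TB\succ0$.

Assumption 3 makes $H$ positive definite and $P$ continuous. It includes the choice $\alpha=0.4$, $\gamma=1$, $S=I$, $T=0$, $B=-I$ used in [17].

The first lemma recasts the contraction argument of [10, 11] so that it applies to an arbitrary $x$-update.

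**Lemma 1.** (a) Let $w^+=P(w,x')$ and $\hat w=\hat P(w,x')$. Then

$$H(w-w^+)+(\nabla Q_w(x'),0,0)\in F(\hat w)+(0,\partial\theta_2(y^+),0),$$

and $\langle w-w^+,\hat w-w^+\rangle_H\le\frac12\|w-w^+\|_H^2$.

(b) For all $w,w',z,x'$,

$$\langle\nabla Q_{w'}(x')-\nabla Q_w(z),x'-z\rangle\ge\tfrac12\|P(w',x')-P(w,z)\|_H^2-\tfrac12\|w'-w\|_H^2 .$$

Moreover, $\mathcal R^0$ is monotone.

(c) Let $v=(z,w)$, $\tau\in\mathcal R^\sigma(v)$ and $x'\in\mathcal X$. Put $w''=P^\sigma(w',x')$ and $v''=(x',w'')$. Then

$$\langle\nabla Q^\sigma_{w'}(x'),x'-z\rangle\ge\langle\tau,v''-v\rangle+\sigma\|v''-v\|^2+\tfrac12\|w''-w\|_H^2-\tfrac12\|w'-w\|_H^2 .$$

The next inequality holds against every point of the graph of $\mathcal R^\sigma$. This uniformity lets accuracy pass from one regularizer to the next without a new start-up.

**Lemma 2.** Fix $v=(z,w)$ and $\tau\in\mathcal R^\sigma(v)$, and let

$$\Lambda(\tilde v)=f(\tilde z)-f(z)+\langle\tau,\tilde v-v\rangle+\sigma\|\tilde v-v\|^2 .$$

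No round increases $W\Lambda(\tilde v)+2\|v-c\|^2$.

**Lemma 3.** A round of size $1$ is always accepted. There are absolute constants $c_0,\kappa_0>0$ such that the following holds from any state with $W>0$, where $\kappa=a^2/W$. Round$(a)$ is rejected with probability at most $4e^{-c_0n/\kappa}$, and it is never rejected if $\kappa\le\kappa_0$.

**Lemma 4.** On every run there exist $v^\circ$ and $\tau^\circ\in\mathcal T^0(v^\circ)$ with $\|v^J-v^\circ\|\le R/t$, $\|\tau^\circ\|\le3R/t$ and $\|v^\circ-(x^*,w^*)\|\le4R/3$.

**Lemma 5.** Let $K$ be the number of rounds, including rejected ones. On every run, $K\le C\sqrt t$ and the sizes of all rounds sum to at most $Ct$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$K\le C\Big(\ln\ln(n+16)+\sqrt{t/n}+\big(t\ln(1/\delta)/n\big)^{1/3}\Big).$$

Lemma 4 gives the accuracy of the method, and Lemma 5 gives its cost.

**Theorem 1.** Under Assumptions 1–3, every run of Algorithm 2 performs at most $Ct$ splitting iterations and returns a point satisfying

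$$\min_{e\in\mathcal M(\hat w)}\|e\|_{G^{-1}}\le\frac{8R}{t}. \tag{2}$$

For every $\rho\ge0$, this point also satisfies

$$\|r(\hat u)\|\le\frac{8R}{t\sqrt{(\alpha+\gamma)\beta}},\qquad \theta(\hat u)-\theta(u^*)+\rho\|r(\hat u)\|\le\frac{8R}t\Big(8R+\frac{\rho+\|\lambda^*\|}{\sqrt{(\alpha+\gamma)\beta}}\Big). \tag{3}$$

The number $N$ of oracle calls never exceeds $Cn\sqrt t$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$N\le C\Big(n\ln\ln(n+16)+\sqrt{nt}+\big(n^2t\ln(1/\delta)\big)^{1/3}\Big). \tag{4}$$

In particular, $\mathbb EN\le C(n\ln\ln(n+16)+\sqrt{nt})$. The method solves at most $C(t+N)$ quadratic $x$-subproblems.

Neither $R$ nor $\delta$ is an input. By (3), the squared infeasibility that appears in [17] is $O(1/t^2)$. For deterministic first-order methods, the order $1/t$ in (3) is known to be unimprovable [20].

**Corollary 1.** Suppose the $f_i$ satisfy Assumption 1 and $f$ has an unconstrained minimizer $x^*$. With the same oracle cost, the method returns $\hat x$ such that $\|\nabla f(\hat x)\|\le16L\|x^0-x^*\|/t$ on every run.

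## 5 Optimality of the Gradient Count

The unconstrained case already forces the last two terms of (4), up to the cap $n\sqrt t$. Our construction adapts the hidden chain of Woodworth and Srebro [23].

**Theorem 2.** Let $n\ge4$, $t\ge1$, $L,D>0$ and $0<\delta<1/2$. Consider all unconstrained instances, in all dimensions, that have $n$ convex $L$-smooth components and a minimizer of norm at most $D$. Suppose that on each of them a randomized algorithm, with probability at least $1-\delta$, stops within $N$ oracle calls and returns $x$ with $\|\nabla f(x)\|\le LD/t$. Then

$$N+n\ge\frac1C\min\Big\{n\sqrt t,\ \sqrt{nt}+\big(n^2t\ln(1/\delta)\big)^{1/3}\Big\}.$$

The query points are unrestricted.

## 6 Conclusion and future work

A stochastic PRSM can reduce the full KKT residual at the rate $O(1/t)$ while its gradient cost grows only like $\sqrt{nt}$. Randomness affects the running time but not the guaranteed accuracy.

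The method needs function values and a horizon $t$ fixed in advance. Its constants are large, and we report no experiments. Theorem 2 does not account for the additive $n\log\log n$. Our analysis also leaves open the multiplier steps $\gamma>1$ allowed in [3, 10].

## Supplementary Material

Let $D_i(x,x')=f_i(x)-f_i(x')-\langle\nabla f_i(x'),x-x'\rangle$. For $L=1$ we have the standard bounds

$$\tfrac12\|\nabla f_i(x)-\nabla f_i(x')\|^2\le D_i(x,x')\le\tfrac12\|x-x'\|^2, \tag{5}$$

and the map $I-\nabla f$ is nonexpansive. We also use two published results.

- A variational inequality with a continuous, strongly monotone map on a nonempty closed convex set has a unique solution [8, Theorem 2.3.3].
- Let $X_k$ be martingale differences in a Hilbert space, with $\|X_k\|\le B_0$ and $\sum_k\mathbb E[\|X_k\|^2\mid\text{past}]\le V$ almost surely. The Bernstein form of [21, Theorem 3.4] states that
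$$\Pr\Big(\max_l\Big\|\sum_{k\le l}X_k\Big\|\ge\varrho\Big)\le2\exp\Big(-\frac{\varrho^2}{2V+2B_0\varrho/3}\Big). \tag{6}$$

### A. Proof of Lemma 1

(a) Put $d=w-w^+$ and $r=Ax'+By^+-b$, so that $Ax'+By-b=r+Bd_y$. The updates give

$$(\alpha+\gamma)\beta r=d_\lambda-\alpha\beta Bd_y,\qquad \hat\lambda-\lambda^+=(\alpha+\gamma-1)\beta r-(1-\alpha)\beta Bd_y. \tag{7}$$

By the first identity,

$$Hd=\big(Sd_x,\ Td_y+(1-\alpha)\beta B^TBd_y-\alpha\beta B^Tr,\ r\big).$$

We have $\nabla Q_w(x')=-A^T\hat\lambda-Sd_x$. Optimality of $y^+$ gives $B^T\lambda^{1/2}-\beta B^Tr+Td_y\in\partial\theta_2(y^+)$. Substituting $\lambda^{1/2}=\hat\lambda+(1-\alpha)\beta(r+Bd_y)$ proves the inclusion.

By (7), $\hat w-w^+=\mathcal Kd$ for a fixed linear map $\mathcal K$. For every vector $d$, with $r$ defined by (7),

$$\tfrac12\|d\|_H^2-\langle d,\mathcal Kd\rangle_H\ge\tfrac\beta2\big[(1-\gamma)\|r\|^2+(1-\alpha)\|r+Bd_y\|^2\big]\ge0. \tag{8}$$

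(b) Put $q=P(w',x')-P(w,z)$ and $d=w'-w-q$. Subtract the inclusions in (a) for the two steps. Monotonicity of $F$ and $\partial\theta_2$, followed by (8), gives

$$\langle\nabla Q_{w'}(x')-\nabla Q_w(z),x'-z\rangle\ge-\langle d,q+\mathcal Kd\rangle_H\ge\tfrac12\|q\|_H^2-\tfrac12\|q+d\|_H^2 .$$

This is the stated inequality. Adding $\langle d,q+d\rangle_H$ turns its right side into $\frac12\|d\|_H^2\ge0$. Since $N_{\mathcal X}$ is monotone, so is $\mathcal R^0$.

(c) By (b) and the definition of the normal cone, the left side is at least

$$\langle\tau_z,x'-z\rangle+\sigma\|x'-z\|^2+\tfrac12\|q\|_H^2-\tfrac12\|w'-w\|_H^2 .$$

Here $q=(w''-w)+[\sigma(w''-w)+\tau_w]$. Expand $\|q\|_H^2$ and drop the squared norm of the bracket. ∎

### B. Proof of Lemma 2

Let $\tau'\in\mathcal R^{\sigma'}(v)$, so that $z\in\mathcal X$. Optimality of $\xi_h$ gives

$$\big\langle g_k+\nabla Q^{\sigma'}_{w_{j-1}}(\xi_h)+(\xi_h-z_{k-1})/\eta,\ \xi_h-z\big\rangle\le0. \tag{9}$$

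Multiply by $a/M$ and sum over $h$. The indices with a given $k$ have total weight $\eta$, and those with a given $j$ have total weight $1$.

Both $\langle\xi-z_{k-1},\xi-z\rangle$ and $\langle\nabla Q^{\sigma'}_{w_{j-1}}(\xi),\xi-z\rangle$ are convex quadratics in $\xi$. By Jensen's inequality we may replace $\xi_h$ by $z_k$ in the first and by $x_j$ in the second. Lemma 1(c) and telescoping then give

$$\sum_k\Big[\eta\langle g_k,z_k-z\rangle+\tfrac12\|\Delta_k\|^2\Big]+\sum_j\Big[\langle\tau',v_j-v\rangle+\sigma'\|v_j-v\|^2\Big]\le\tfrac12\|c-v\|^2-\tfrac12\|v_e-v\|^2. \tag{10}$$

Take $\tau'=\tau+(v-c)/a$. The second sum is then at least

$$a\big[\langle\tau,\bar v-v\rangle+\sigma\|\bar v-v\|^2\big]+\operatorname{avg}_j\|v_j-c\|^2-\langle\bar v-c,v-c\rangle .$$

The right side of (10) equals $\langle v_e-c,v-c\rangle-\frac12\|v_e-c\|^2$. The last two terms of $\Lambda$ are convex in $\tilde v$. Also $\ell\le f$ for every outcome of the sampling. Together these facts yield

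$$W^+\Lambda(\tilde v^+)-W\Lambda(\tilde v)\le E+\langle d,v-c\rangle .$$

Finally, $2\|v-c-d/4\|^2=2\|v-c\|^2-\langle d,v-c\rangle+\|d\|^2/8$. An accepted round therefore changes the potential by at most $E+\|d\|^2/8\le0$. A rejected round leaves it unchanged. ∎

### C. Proof of Lemma 3

**Step 1: bounds valid for every outcome.** Let $\nu_k=g_k-\nabla f(p_k)$ and

$$\bar\ell(x)=\operatorname{avg}_k[f(p_k)+\langle\nabla f(p_k),x-p_k\rangle].$$

Since $\tilde z^+=\operatorname{avg}_kp(z_k)$, convexity and smoothness give

$$W^+f(\tilde z^+)\le W^+\bar\ell(p_1)+\eta\sum_k\langle\nabla f(p_k),z_k-z_0\rangle+\frac{a^2}{2mW^+}\sum_k\|\Delta_k\|^2 .$$

Because $\ell$ is affine, $a\ell(z_0)=W^+\ell(p_1)-W\ell(\tilde z)$. Hence

$$E\le W^+(\bar\ell-\ell)(p_1)-W(f-\ell)(\tilde z)-\eta\sum_k\langle\nu_k,z_k-z_0\rangle-\frac12\Big(1-\frac{a^2}{mW^+}\Big)\sum_k\|\Delta_k\|^2-U. \tag{11}$$

Cauchy–Schwarz gives $\|\bar v+v_e-2c\|^2\le3U$, so

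$$\tfrac18\|d\|^2\le\tfrac34U+\tfrac14\Big\|\eta\sum_k\nu_k+a\nabla(\bar\ell-\ell)\Big\|^2. \tag{12}$$

If $a=1$, then $\nu_1=0$, $\ell=\bar\ell$ and $W^+\ge1$, so the round is accepted.

Now let $a>1$. We will take $c_0,\kappa_0\le1/2$. The claim is then vacuous for $\kappa>n/2$, so assume $\kappa\le n/2\le m/2$.

**Step 2: a reference point.** By Lemma 1(b) and the existence result above, there is a pair $v^\dagger=(z^\dagger,w^\dagger)$ with

$$(-\nabla f(p^\dagger),0)\in\mathcal R^{\sigma'}(v^\dagger),\qquad p^\dagger=p(z^\dagger).$$

It does not depend on the samples of this round. Write $\Phi(x)=(\nabla f_i(x))_{i\le n}$, with the root-mean-square norm over $i$. Define

$$\Gamma^2=\|c-v^\dagger\|^2+W\|\Phi(\tilde z)-\Phi(p^\dagger)\|^2,\qquad \zeta_k=z_k-z^\dagger,\qquad s_k=a\langle\nabla f(p_k)-\nabla f(p^\dagger),\zeta_{k-1}\rangle .$$

Since $a\zeta_{k-1}=W^+(p_k-p^\dagger)$, (5) gives

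$$W\|\Phi(p_k)-\Phi(p^\dagger)\|^2\le s_k,\qquad W^+\operatorname{avg}_iD_i(p^\dagger,p_k)\le s_k,\qquad s_k\le\kappa\|\zeta_{k-1}\|^2. \tag{13}$$

Write $\zeta_k=\zeta_{k-1}+\Delta_k$ and complete the square in $\Delta_k$. With (13), this shows

$$\eta\langle g_k-\nabla f(p^\dagger),\zeta_k\rangle+\tfrac12\|\Delta_k\|^2\ge\frac{s_k}m-\frac{\kappa s_k}{m^2}+\eta\langle\nu_k,\zeta_{k-1}\rangle-\eta^2\|\nu_k\|^2 .$$

The first two terms on the right sum to at least $s_k/(2m)$. Put

$$\mathcal E_l=\Big|\eta\sum_{k\le l}\langle\nu_k,\zeta_{k-1}\rangle\Big|+\eta^2\sum_{k\le l}\|\nu_k\|^2 .$$

Applying (10) at $v^\dagger$ and using $a\sigma'\ge1$, we obtain

$$\operatorname{avg}_ks_k+2\operatorname{avg}_j\|v_j-v^\dagger\|^2\le\|c-v^\dagger\|^2-\|v_e-v^\dagger\|^2+2\mathcal E_m. \tag{14}$$

We also need to sum (9) over only those $h$ with $k\le l$. The last $j$-block may then be incomplete, with weight below $1$. In that block, apply Lemma 1(c) at the mean of the included points. After telescoping, the $w$-terms are still at least $-\frac12\|w_0-w^\dagger\|_H^2$. Therefore

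$$\|\zeta_l\|^2+\frac1m\sum_{k\le l}s_k\le\Gamma^2+2\mathcal E_l\qquad(0\le l\le m). \tag{15}$$

**Step 3: the gradient noise.** Call $k$ *regular* if the left side of (15) is at most $2\Gamma^2$ for all $l<k$. This is decided before $g_k$ is drawn. For regular $k$ we have

$$\|\zeta_{k-1}\|^2\le2\Gamma^2,\qquad \|z_{k-1}-z_0\|\le3\Gamma,\qquad \frac1m\sum_{l\le k}s_l\le2\Gamma^2,$$

where the last bound uses $s_k/m\le\|\zeta_{k-1}\|^2$.

The sampling law satisfies $n\pi_i\ge1/2$ and $\chi_i/(n\pi_i)\le2\|\Phi(p_1)-\Phi(\tilde z)\|$. For regular $k$ it follows that

$$a\|g_k-\nabla f(\tilde z)\|\le2a\|p_k-p_1\|+2a\|\Phi(p_1)-\Phi(\tilde z)\|\le(8\kappa+2\sqrt\kappa)\Gamma .$$

With $\omega=\kappa+\sqrt\kappa$, this gives $\eta\|\nu_k\|\le16\omega\Gamma/m$. The noise has conditional mean zero, and

$$\mathbb E[\|\nu_k\|^2\mid\text{past}]\le2\|\Phi(p_k)-\Phi(\tilde z)\|^2\le4(s_k+\Gamma^2)/W .$$

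For regular $k$ define

$$X_k=\eta\big(\nu_k,\ \langle\nu_k,\zeta_{k-1}\rangle/\Gamma,\ \mathbf e_k\otimes\nu_k\big),$$

where the $\mathbf e_k$ are orthonormal. Set $X_k=0$ otherwise. If $\Gamma=0$, all numerators here and in Step 4 vanish, and we read $0/0$ as $0$.

These martingale differences satisfy $\|X_k\|\le32\omega\Gamma/m$, and their total conditional variance is at most $48\kappa\Gamma^2/m$. Fix $\varepsilon=2^{-12}$. Let $\mathcal A_1$ be the event that all their partial sums have norm at most $\varepsilon\Gamma$. On $\mathcal A_1$, induction with (15) shows that every index is regular and

$$\mathcal E_m\le2\varepsilon\Gamma^2,\qquad \Big\|\eta\sum_k\nu_k\Big\|\le\varepsilon\Gamma .$$

**Step 4: the lower model.** Condition on an outcome of the inner loop in $\mathcal A_1$. The vectors

$$Y_i=\frac1n\Big(a\big(\nabla f_i(p_{k(i)})-\nabla f_i(p^\dagger)\big),\ W^+D_i(p^\dagger,p_{k(i)})/\Gamma\Big)$$

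are independent. By (5) and (13), $\|Y_i\|\le2\kappa\Gamma/n$ and $\sum_i\mathbb E\|Y_i\|^2\le4\kappa\Gamma^2/n$. Their centered sum is

$$\big(a\nabla(\ell-\bar\ell),\ W^+(\bar\ell-\ell)(p^\dagger)/\Gamma\big).$$

Let $\mathcal A_2$ be the event that this sum has norm at most $\varepsilon\Gamma$.

Choose $\kappa_0$ so that $32(\kappa_0+\sqrt{\kappa_0})\le\varepsilon$. If $\kappa\le\kappa_0$ or $\Gamma=0$, both events always hold, by the triangle inequality. Otherwise $\omega\le C\kappa$, and (6) shows that both hold with probability at least $1-4e^{-c_0n/\kappa}$.

**Step 5: the two events force acceptance.** On these events, $W^+(\bar\ell-\ell)(p_1)\le2\varepsilon\Gamma^2$, because $W^+(p_1-p^\dagger)=a\zeta_0$. Writing $z_k-z_0=\Delta_k+\zeta_{k-1}-\zeta_0$ also gives

$$-\eta\sum_k\langle\nu_k,z_k-z_0\rangle\le\tfrac14\sum_k\|\Delta_k\|^2+3\varepsilon\Gamma^2 .$$

Define

$$\Theta^2=\operatorname{avg}_j\|v_j-c\|^2+\|v_e-c\|^2+W\operatorname{avg}_i\|\nabla f_i(p_{k(i)})-\nabla f_i(\tilde z)\|^2 .$$

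Since $(f-\ell)(\tilde z)=\operatorname{avg}_iD_i(\tilde z,p_{k(i)})$, the bounds (5), (11) and (12) yield

$$E+\|d\|^2/8\le6\varepsilon\Gamma^2-\Theta^2/8. \tag{16}$$

It remains to bound $\Theta$ from below. The triangle inequality gives $\Gamma\le\Theta+\sqrt\Xi$, where

$$\Xi=\operatorname{avg}_j\|v_j-v^\dagger\|^2+W\operatorname{avg}_i\|\nabla f_i(p_{k(i)})-\nabla f_i(p^\dagger)\|^2 .$$

By (5), (13) and $\mathcal A_2$, the second term of $\Xi$ is at most $2\operatorname{avg}_ks_k+2\varepsilon\Gamma^2$. The right side of (14) is at most $2\Gamma\Theta+4\varepsilon\Gamma^2$. Hence $\Xi\le4\Gamma\Theta+10\varepsilon\Gamma^2$.

If $\Theta<\Gamma/8$, we would get $1\le1/8+\sqrt{1/2+10\varepsilon}$, which is false. So $\Theta^2/8\ge\Gamma^2/512\ge6\varepsilon\Gamma^2$, and the round is accepted by (16). ∎

### D. Proof of Lemma 4

The pair $v_0^*=(x^*,w^*)$ is a zero of $\mathcal T^0$, and $\|v^0-v_0^*\|=R$. For $s\ge1$, let $v_s^*$ be the unique zero of $\mathcal T^{\sigma_s}$. Since

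$$\mathcal T^{\sigma_s}=\mathcal T^{\sigma_{s-1}}+(\sigma_s-\sigma_{s-1})(\cdot-v^{s-1}),$$

monotonicity of $\mathcal T^{\sigma_{s-1}}$ gives $\langle v^{s-1}-v_s^*,v_s^*-v_{s-1}^*\rangle\ge0$. Thus

$$\|v^{s-1}-v_s^*\|^2+\|v_s^*-v_{s-1}^*\|^2\le\|v^{s-1}-v_{s-1}^*\|^2. \tag{17}$$

Put $R_0=R$ and $R_s=R_{s-1}/(2\mu_s)$, and let $z^s$ be the first component of $v^s$. We prove by induction on $s\ge1$ that

$$\|v^s-v_s^*\|\le R_s,\qquad f(z^s)-f(z)+\langle\tau,v^s-v\rangle\le\sigma_sR_s^2\quad\text{whenever }\tau\in\mathcal R^{\sigma_s}(v). \tag{18}$$

At the start of stage $s$, the potential of Lemma 2 is at most $R_{s-1}^2+3\|v-v^{s-1}\|^2$. For $s=1$ this holds because $W=0$. For $s>1$ it follows from $W=1/\sigma_s$ and (18) at $s-1$, because the added regularizer can only decrease $\langle\tau,v^{s-1}-v\rangle$.

The stage ends with $W\ge\bar a_s$. By Lemma 2,

$$\Lambda(v^s)\le\frac{\sigma_s}{128\mu_s^2}\big(R_{s-1}^2+3\|v-v^{s-1}\|^2\big). \tag{19}$$

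First take $v=v_s^*$ and $\tau=(-\nabla f(z_s^*),0)$. Convexity gives $\Lambda(v^s)\ge\sigma_s\|v^s-v_s^*\|^2$. With (17), this proves the first part of (18). It also shows that $\|v^s-v^{s-1}\|\le2R_{s-1}$.

For general $v$, the parenthesis in (19) is therefore at most $25R_{s-1}^2+6\|v-v^s\|^2$. The quadratic term of $\Lambda$ absorbs the second summand. Since $25/128\le1/4$, the second part of (18) follows.

Now set $v^\circ=v_J^*$. As $R_s\le R_{s-1}/4$, (17) gives

$$\|v^\circ-v^{s-1}\|\le\tfrac43R_{s-1},\qquad \|v^\circ-v_0^*\|\le\tfrac43R .$$

From $\sigma_{s+1}\le\mu_s\sigma_s$ we get $\sigma_sR_{s-1}\le2^{1-s}R/t$. Hence

$$\tau^\circ=-\sum_{s=1}^J(\sigma_s-\sigma_{s-1})(v^\circ-v^{s-1})\in\mathcal T^0(v^\circ)$$

has norm at most $8R/(3t)$. Finally, $\sigma_J=1$ gives $\|v^J-v^\circ\|\le R_J\le\sigma_JR_{J-1}\le R/t$. ∎

### E. Proof of Lemma 5

**The schedule.** The $\mu_s$ are nondecreasing, so $\bar a_s\ge t_{s-1}$ for $s\ge2$. Consequently $W\ge t_s$ throughout every call of Phase$(s)$. Put $Z_s=\bar a_s^2/t_s$. Then

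$$\bar a_s\le Z_s\le2^{18}\max\{t_s,\sqrt{n't_s}\}\le2^{18}\,t\,2^{-(s-1)/2}. \tag{20}$$

The levels at least halve at each step. Once $t_s\le n'$, the number $b_s=\log_2(n'/t_s)$ grows by at least $\max\{1,b_s/8\}$ per step, except possibly at the last step. Therefore

$$J\le1+\log_2t,\qquad J\le\log_2(t/n')+C\ln\ln(n+16). \tag{21}$$

**One phase.** A phase terminates because size $1$ is always accepted. Give a round of size $a$ in Phase$(s)$ the *charge* $q=nt_s/a^2$. Note that $q\le n/\kappa$. Let $Y$ be the total charge of the rejected rounds in this phase.

The accepted sizes sum to at most $2\bar a_s$, and at most one of them equals $\bar a_s$. Pair each accepted round of size $a<\bar a_s$ with the latest earlier rejection of size $2a$. These pairs are disjoint, and the unpaired rejections have distinct sizes. So all sizes in the phase sum to at most $8\bar a_s$.

Suppose there are $K_1$ pairs and $K_2$ unpaired rejections. The paired acceptances have total charge at most $4Y$. Hölder's inequality over these rounds gives

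$$K_1(nt_s)^{1/3}=\sum q^{1/3}a^{2/3}\le(4Y)^{1/3}(2\bar a_s)^{2/3},$$

so $K_1^3\le16YZ_s/n$. If $K_2\ge1$, the smallest unpaired rejection has charge at least $4^{K_2-1}n/Z_s$. Thus $K_2^3\le2\cdot4^{K_2-1}\le2YZ_s/n$. The number of rounds in the phase is at most

$$1+2K_1+K_2\le1+7(YZ_s/n)^{1/3}.$$

**All phases.** Each level is used at most twice. By (20), all sizes sum to at most $Ct$, and

$$K\le2J+C(t\bar Y/n)^{1/3}, \tag{22}$$

where $\bar Y$ is the total charge of all rejections. By Lemma 3, a rejected round has charge below $n/\kappa_0$. Hence $\bar Y\le CnK$, and (21) and (22) give $K\le C\sqrt t$.

Let $y_i$ be the charge of round $i$ if it is rejected, and $0$ otherwise. Lemma 3 gives $\mathbb E[e^{c_0y_i}\mid\text{past}]\le5$. So $5^{-l}\exp(c_0\sum_{i\le l}y_i)$ is a supermartingale. Stop it at the bounded time $K$ and apply Markov's inequality. With probability at least $1-\delta$,

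$$c_0\bar Y\le K\ln5+\ln(1/\delta).$$

Substituting into (22) gives $K\le C\big(J+\sqrt{t/n}+(t\ln(1/\delta)/n)^{1/3}\big)$. Now use (21) and $\log_2(t/n')\le C\sqrt{t/n}$. ∎

### F. Proofs of Theorem 1 and Corollary 1

The scaling of Section 3 divides $\|w\|_G^2$, $\langle e,w\rangle$ and objective values by $L$. With $\rho$ scaled like $\lambda$, the bounds (2) and (3) are invariant. So we may take $L=1$.

Let $w^+=P(\tilde w,\hat x)$, and take $v^\circ=(z^\circ,w^\circ)$ and $\tau^\circ$ from Lemma 4. Then

$$\tilde z-\nabla f(\tilde z)-\hat x-\nabla Q_{\tilde w}(\hat x)\in N_{\mathcal X}(\hat x),\qquad \tau_z^\circ-\nabla f(z^\circ)-\nabla Q_{w^\circ}(z^\circ)\in N_{\mathcal X}(z^\circ). \tag{23}$$

Use monotonicity of $N_{\mathcal X}$, Lemma 1(b), and nonexpansiveness of $I-\nabla f$. They give

$$\|\hat x-z^\circ\|^2+\tfrac12\|w^+-P(w^\circ,z^\circ)\|_H^2\le\big(\|\tilde z-z^\circ\|+\|\tau_z^\circ\|\big)\|\hat x-z^\circ\|+\tfrac12\|\tilde w-w^\circ\|_H^2 .$$

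By Young's inequality, $(\hat x,w^+)$ lies within $\|v^J-v^\circ\|+\|\tau^\circ\|\le4R/t$ of $(z^\circ,P(w^\circ,z^\circ))$. The latter pair equals $v^\circ-(0,\tau_w^\circ)$. Therefore

$$\|(\hat x,w^+)-v^J\|\le8R/t. \tag{24}$$

Lemma 1(a) and (23) show that

$$e=H(\tilde w-w^+)+\big((I-\nabla f)(\tilde z)-(I-\nabla f)(\hat x),\,0,\,0\big)\in\mathcal M(\hat w).$$

By (24), $\langle e,w\rangle\le(8R/t)\|w\|_G$ for all $w$. This proves (2). Taking $w=(0,0,r(\hat u))$ gives the first bound in (3).

Next take $w=(u^*,\lambda)$. Convexity and the skew symmetry of the linear part of $F$ give

$$\theta(\hat u)-\theta(u^*)-\langle\lambda,r(\hat u)\rangle\le\langle e,\hat w-w^+\rangle+\langle e,w^+-w\rangle .$$

By Lemma 1(a) and (24), the first term on the right is at most $32R^2/t^2\le16R^2/t$. Lemma 4 and (24) give $\|w^+-w^*\|_G\le9R/t+4R/3\le6R$. Also $\|w^*-w\|_G=\|\lambda-\lambda^*\|/\sqrt{(\alpha+\gamma)\beta}$. Maximizing over $\|\lambda\|\le\rho$ completes (3).

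A round of size $a$ uses $a$ splitting iterations, at most $8n$ oracle calls, and at most $a+m$ quadratic subproblems. The cost bounds therefore follow from Lemma 5. For $\mathbb EN$, integrate (4) over $\delta$ and use $(n^2t)^{1/3}\le n+\sqrt{nt}$.

For the corollary, take $A=B=0$, $b=0$, $\theta_2=0$, $S=LI$ and $T=I$, with no set constraints and $(y^*,\lambda^*)=(y^0,\lambda^0)$. Then $R=\sqrt{2L}\,\|x^0-x^*\|$, and the residual in (2) is $\|\nabla f(\hat x)\|/\sqrt{2L}$. ∎

### G. Proof of Theorem 2

By scaling, it suffices to treat $D=1$ and $L=125$. Fix integers $k\ge1$ and $1\le s\le n/4$.

**The instance.** Choose independent uniform $s$-element subsets $I_1,\dots,I_k$ of $\{1,\dots,n\}$. Independently, choose an ordered list of $k$ distinct coordinates of $\mathbb R^d$ uniformly at random. Denote the corresponding entries of $x$ by $\xi_1,\dots,\xi_k$. Put $\xi_0=k^{-1/2}$ and $\epsilon=\xi_0/(3k)$, and define

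$$h_i(x)=\frac18\sum_{j:\,i\in I_j}(\xi_{j-1}-\xi_j-\epsilon)_+^2 .$$

Each $h_i$ is convex and $1$-smooth. It vanishes at the unit vector $x^*$ with $\xi_1=\dots=\xi_k=\xi_0$. If $|\xi_k|\le\epsilon/2$, then $\sum_j(\xi_{j-1}-\xi_j-\epsilon)\ge\xi_0/2$, and so

$$\operatorname{avg}_ih_i(x)\ge\frac s{32nk^2}.$$

To make distant queries uninformative, let $\varphi(x)=2\|x\|^2-2$ and set

$$f_i=\max_{0\le y\le1}\big\{(1-y)h_i+y\varphi-y^2/2\big\}.$$

Then $f_i$ is convex, $f_i\ge h_i\ge0$, and $f_i(x^*)=0$. The maximizing $y$ is $\varphi-h_i$ clipped to $[0,1]$. Since $h_i\le\|x\|^2+1$, we have $f_i=\varphi-\frac12$ whenever $\|x\|\ge2$.

For $\|x\|\le2$ we have $\|\nabla\varphi-\nabla h_i\|\le11$. So $\nabla f_i=(1-y)\nabla h_i+y\nabla\varphi$ is Lipschitz with constant $4+11^2=125$. Convexity gives $f(x)\le\|\nabla f(x)\|\,\|x-x^*\|$. It follows that

$$\|\nabla f(x)\|\ge\frac s{96nk^2}\qquad\text{if }\|x\|>2\text{ or }|\xi_k|\le\epsilon/2. \tag{25}$$

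**An idealized oracle.** Fix the algorithm's random bits and stop it after at most $N$ calls. Keep a level $j$, initially $0$. On a query $(i,x)$, first raise $j$ by one if $j<k$ and $i\in I_{j+1}$. Then answer as if $h_i$ contained only its terms of index at most $j$.

Call a query or output $x$ issued at level $j$ *lucky* if $\|x\|\le2$ and $|\xi_{j'}|>\epsilon/2$ for some $j'>j$. The idealized and true answers agree until a lucky point occurs.

In the idealized run, the coordinates beyond the current level remain uniformly distributed among those not yet used. A vector of norm at most $2$ has at most $16/\epsilon^2$ entries larger than $\epsilon/2$ in absolute value. So a lucky point occurs with probability at most

$$\frac{16k(N+1)}{\epsilon^2(d-k)},$$

which tends to $0$ as $d\to\infty$.

**Slow progress.** Extend the idealized run by dummy queries that cycle through all indices. Call level $j<k$ *slow* if its first $\lfloor n/2\rfloor$ queries all miss $I_{j+1}$. Before a hit, the answers do not depend on $I_{j+1}$. Given the earlier levels, the level is therefore slow with probability at least

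$$\prod_{l=0}^{\lfloor n/2\rfloor-1}\Big(1-\frac s{n-l}\Big)\ge e^{-2s}.$$

For $s=1$ this product is at least $1/2$. Hence at least $k/2$ levels are slow with probability at least $e^{-2sk}$, and with probability at least $1/2$ when $s=1$. On that event, $nk/6$ calls do not reach level $k$.

**Choice of parameters.** Take

$$k=\max\{1,\lceil6N/n\rceil\},\qquad s=\max\Big\{1,\Big\lfloor\min\Big\{\frac n4,\frac{\ln(1/\delta)}{3k}\Big\}\Big\rfloor\Big\}.$$

For large $d$, the output satisfies (25) with probability greater than $\delta$. By averaging, the same holds on some fixed instance. The assumed guarantee therefore forces $s/(96nk^2)\le125/t$, so

$$k^2\ge\frac t{Cn}\max\Big\{1,\ \min\Big\{n,\frac{\ln(1/\delta)}k\Big\}\Big\}.$$

Thus $Ck\ge\sqrt{t/n}$ and $Ck\ge\min\{\sqrt t,(t\ln(1/\delta)/n)^{1/3}\}$. Since $nk\le6N+n$, the theorem follows. ∎
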